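# Linear Tensor Order Is Necessary and Sufficient for Universal Orthogonal Group Equivariant Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks that are equivariant to the orthogonal group $O(n)$ can be built from tensor power spaces of $\mathbb{R}^n$, and they are universal when the order of their hidden tensors is unrestricted. For input tensors of order three or more, the least order that gives universality has not been determined, and the bounds from invariant theory are exponential in $n$. We show that this order is $\Theta(n)$ for every fixed input order of at least three, whatever the number of input channels. We obtain the upper bound by factoring the input itself into vectors and matrices with the help of a bounded number of auxiliary vectors, which we then remove with an integral formula. We also show that representing every invariant polynomial exactly requires order $\Omega(n^2)$, so the usual route to universality cannot reach the optimal order.

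## 1. Introduction

Many learning problems have tensors as inputs and no preferred orthonormal basis. Examples include inference from moment tensors (Kunisky et al., 2024) and sparse vector recovery (Gregory et al., 2024). A natural architecture for such problems alternates equivariant weight matrices between tensor power spaces (Pearce-Crump, 2023) with tensor products of channels (Finzi et al., 2021).

A channel of order $k$ has $n^k$ entries, so it is important to know how large $k$ must be before the architecture can approximate every continuous equivariant function. Maron et al. (2019) studied this question for permutation groups. For $O(n)$, constant order is enough when the inputs are vectors (Villar et al., 2021). For inputs of order three or more, the best published bound that we know comes from realising generators of the equivariant polynomials. The available bounds on their degrees are exponential in $n^2$ (Derksen, 2001).

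We determine the answer up to a constant factor. For inputs and outputs of order at most $p$, where $p\ge3$, the least order $k(n,p)$ that gives universality satisfies
$$cn\le k(n,p)\le C_p\,n$$
for all large $n$. Here $c>0$ is absolute and $C_p$ depends only on $p$.

Our question is motivated by, and one step of our proof resembles, an idea of Pearce-Crump and Knottenbelt (2024). They speed up an equivariant weight matrix by factoring its diagrams into their smallest blocks and applying these one at a time. A diagram whose vertices carry vectors and matrices factors in the same way, into strands. A diagram whose vertices carry tensors of order three need not factor at all, since it can be an expander. We therefore factor the *input*. We prove that a bounded number of auxiliary vectors is enough to rewrite every input in terms of vectors and matrices. These auxiliary vectors have $O(n)$ coordinates, and we show that each coordinate can be eliminated at a constant cost in order.

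Section 2 discusses earlier work and Section 3 sets out the background. We prove the factorisation in Section 4 and the bounds on the order in Section 5. Section 6 concludes.

## 2. Related Work

Most universality theorems for equivariant networks first represent equivariant polynomials exactly (Maron et al., 2019; Bogatskiy et al., 2020; Dym and Maron, 2021; Yarotsky, 2022). Ravanbakhsh (2020) improved the order for permutation groups, and Pacini et al. (2025) related universality to separation. Hordan et al. (2026) gave quadratic bounds for point clouds in terms of the number of points, again by bounding polynomial degrees. We do not bound degrees, which are exponential for the related special linear actions on tensors (Derksen and Makam, 2020). Without a limit on the order, the tensors that our networks generate are described by Schrijver (2008).

Several of our tools come from isomorphism testing. Fixing auxiliary vectors is a form of individualisation, which Sun (2023) used for tensors over finite fields. Chizewer et al. (2026) use Gram matrices with simple spectrum to test isomorphism of random tensors, whereas we need such matrices for worst-case tensors. Passing from indistinguishable inputs to a pseudo-expectation follows work on graphs by Grohe et al. (2022) and Roberson and Seppelt (2023). Our linear lower bound adapts the parity construction of Cai et al. (1992). Galesi et al. (2023) proved a linear lower bound for algebraic proofs of tensor non-isomorphism.

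Finally, Lemma 18 is a division theorem of the kind introduced by Briançon and Skoda (1974). Its proof uses the weights of Berndtsson and Andersson (1982) and Berndtsson (1983), in the formalism of Andersson (2003). We add a chain of comparisons between weights, which makes these formulas valid under a pseudo-expectation.

## 3. Background

We write $V=\mathbb{R}^n$, $V_{\mathbb C}=\mathbb{C}^n$ and $[t]=\{1,\dots,t\}$, and we fix $p\ge3$. Equivariance refers to $O(n)$ unless we say otherwise.

### 3.1 Layer Spaces and Networks

An **input space** $\mathcal T$ is a finite direct sum of spaces $V^{\otimes i}$ with $i\le p$.

**Definition 1.** For $k\ge p$, let $\mathcal N_k^j$, $0\le j\le k$, be the smallest vector spaces of maps $\mathcal T\to V^{\otimes j}$ such that

- the constant $1$ and the projections onto the summands of $\mathcal T$ are included,
- $WF\in\mathcal N_k^j$ if $F\in\mathcal N_k^i$ and $W:V^{\otimes i}\to V^{\otimes j}$ is linear and equivariant, and
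- $F\otimes G\in\mathcal N_k^{i+j}$ if $F\in\mathcal N_k^i$, $G\in\mathcal N_k^j$ and $i+j\le k$.

Their elements are the **networks of order** $k$. A **gated network** may also apply arbitrary continuous functions to tuples of scalar channels. A class of networks is **universal** if, for every input space and every $q\le p$, it approximates all continuous equivariant maps $\mathcal T\to V^{\otimes q}$ uniformly on compact sets.

Depth and the number of channels are unrestricted.

### 3.2 Brauer Diagrams and Strands

A Brauer diagram is a perfect matching of input and output indices. It represents the matrix that has a Kronecker delta for each pair.

**Theorem 2** (Brauer, 1937). *The equivariant linear maps $V^{\otimes i}\to V^{\otimes j}$ are spanned by Brauer diagrams.*

By polarisation, an equivariant polynomial in vectors and matrices is a linear combination of diagrams with these vectors and matrices attached. Up to a permutation of its output indices, each diagram is a tensor product of **strands**. A closed strand has the form $\operatorname{tr}(M_1\cdots M_l)$ or $u^\top M_1\cdots M_lu'$. An open strand has the form $M_1\cdots M_l$ or $M_1\cdots M_lu$. The matrices may be transposed, and $l$ may be zero.

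### 3.3 Marginals and Ranks

Complex spaces carry their Hermitian inner product, and $P_X$ denotes the orthogonal projector onto $X$. We identify the dual of $X\subseteq V_{\mathbb C}^{\otimes i}$ with its conjugate $\bar X$, and we regard a tensor as a multilinear form on the dual spaces.

Let $\rho$ be a positive semidefinite operator on a tensor product. Its **support** is its range. Its **marginal** $\rho_S$ on a set $S$ of factors is its partial trace over the other factors. For a tensor $Z$, we write $\rho_S(Z)=(ZZ^*)_S$.

The **partition rank** $\operatorname{PR}(Z)$ is the least number of products $A\otimes B$ that sum to $Z$, where each product divides the factors into two nonempty sets (Naslund, 2020). The **geometric rank** $\operatorname{GR}(Z)$ of a $t$-linear form is the codimension of $\{(x_2,\dots,x_t):Z(\cdot,x_2,\dots,x_t)=0\}$ (Kopparty et al., 2020). For $t=2$, both equal the matrix rank.

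**Theorem 3** (Cohen and Moshkovitz, 2023). *For each $t\ge2$ there is a constant $c_t$ such that $\operatorname{PR}(Z)\le c_t\operatorname{GR}(Z)$ for every complex $t$-linear form $Z$.*

## 4. Input Tensors from Vectors and Matrices

Throughout this section we fix an input $T\in\mathcal T$ and set $w=8p$. We express $T$ through vectors and matrices that are computed from $T$ and from auxiliary vectors, which we call **probes**. This is trivial with $n$ probes. We need their number to be independent of $n$, and we need the computation to have a restricted form.

### 4.1 Canonical and Reachable Subspaces

**Definition 4.** A real tensor is **canonical** if it is the value at $T$ of a network of order $w$. A complex tensor is canonical if its real and imaginary parts are. A subspace $X\subseteq V_{\mathbb C}^{\otimes i}$, $i\le p$, is canonical if $P_X$ is.

We choose finitely many networks of order $w$, including the input projections, whose values at $T$ span the canonical tensors. We write $\hat T$ for the tuple of these values, and $\hat T'$ for the values of the same networks at another input $T'$.

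**Lemma 5.** *The following statements hold in tensor powers of order at most $p$.*

1. *Marginals of canonical operators are canonical. So are supports and eigenspaces of canonical Hermitian operators.*
2. *Canonical subspaces are closed under conjugation, sums, and images under canonical operators. An equivariant linear image of a tensor product of at most four canonical subspaces is canonical.*
3. *Every canonical subspace is an orthogonal sum of minimal ones. The compression of a canonical operator to a minimal canonical subspace is scalar.*
4. *If $\rho\succeq0$ is canonical and every nonzero canonical subspace of its support has dimension at least $r$, then $\|\rho\|\le\operatorname{tr}\rho/r$.*

**Proof.** The canonical operators on $V_{\mathbb C}^{\otimes i}$ form a unital $*$-algebra, and partial traces are equivariant. This gives 1 and 3. For 2, the image of $X$ under $\Lambda$ is the support of $\Lambda P_X\Lambda^*$, a sum of subspaces is the support of the sum of their projectors, and a tensor product of four projectors has order at most $w$. For 4, the top eigenspace of $\rho$ is canonical. ∎

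Let $\mathcal H=\bigoplus_{i\le w}V^{\otimes i}$. We identify a tensor of order $i\le w$ with an element of $\operatorname{End}\mathcal H$ whose only nonzero block maps $V^{\otimes0}$ to $V^{\otimes i}$.

**Definition 6.** A map from tuples of tensors to $\operatorname{End}\mathcal H$ has **height** $0$ if it is affine and equivariant. It has height $\nu+1$ if it is a sum of maps $\Lambda(a_1\cdots a_l)$, where $l$ is arbitrary, the $a_i$ have height $\nu$, and $\Lambda$ is an equivariant linear map on $\operatorname{End}\mathcal H$.

Contractions and reshapings do not raise the height. A matrix product of any length raises it by one. So does a tensor product of total order at most $w$, because it is a product of blocks $I\otimes Z$. Heights add under substitution.

**Definition 7.** A subspace $X\subseteq V_{\mathbb C}^{\otimes i}$ is **$(s,\nu)$-reachable** if, for almost every $v\in V^s$, it lies in the complex span of the values at $(\hat T,v)$ of maps of height $\nu$. A tensor is reachable if its span is.

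Conjugates and arbitrary sums of $(s,\nu)$-reachable subspaces are $(s,\nu)$-reachable.

**Example 1.** If $T=\sum_ie_i^{\otimes3}$, then $T(v,\cdot,\cdot)=\operatorname{diag}(v)$. The vectors $\operatorname{diag}(v)^lv$ span $V$ for almost every $v$, so one probe reaches $V_{\mathbb C}$. If $T=I\otimes I$, then fewer than $n$ probes cannot reach $V_{\mathbb C}$, but $T$ is already a product of matrices.

### 4.2 Spread Tensors

**Definition 8.** Let $2\le t\le p$ and $Z\in X\otimes U_1\otimes\cdots\otimes U_t$. For a subspace $Y\subseteq X$, put $Z_Y=(P_Y\otimes I)Z$. We call $Z$ **spread** if its marginal on $X$ is the identity and
$$\operatorname{tr}\rho_S(Z_Y)^2\le2^p\dim Y$$
for every $Y$ and every nonempty $S\subseteq[t]$.

Given the first condition, the second holds whenever $\|\rho_S(Z)\|\le1$ for all such $S$. Indeed, $\rho_S(Z_Y)\preceq\rho_S(Z)$, and $\rho_S(Z_Y)$ has trace $\dim Y$.

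For $u\in\bar X$, let $Z(u)$ be the $t$-linear form obtained by inserting $u$. We first show that few of these forms are degenerate.

**Lemma 9.** *There is a constant $K$, depending only on $p$, such that for every spread $Z$ and every $\gamma$,*
$$\dim\{u\in\bar X:\operatorname{GR}(Z(u))\le\gamma\}\le K\gamma .$$

**Proof.**

**Step 1:** We show that every $Z\in X\otimes U_1\otimes\cdots\otimes U_t$ satisfies
$$\|Z\|^4\le t^42^t\operatorname{PR}(Z)\max_{\emptyset\ne S\subseteq[t]}\operatorname{tr}\rho_S(Z)^2.\tag{1}$$

Write $Z=\sum_{\alpha=1}^rA_\alpha\otimes B_\alpha$ with $r=\operatorname{PR}(Z)$, where $B_\alpha$ lives on a nonempty set $S_\alpha\subseteq[t]$. Let $x_1,\dots,x_t$ be independent standard complex Gaussian vectors. Define $x_l'=(I-\Pi_l)x_l$ successively, where $\Pi_l$ is an orthogonal projector of rank at most $r$ that depends only on $x'_{<l}$. We choose $\Pi_l$ so that $B_\alpha(x')=0$ whenever $\max S_\alpha=l$. Then $Z(x')=0$, and so
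$$Z(x)=\sum_{l=1}^tZ(x'_{<l},\Pi_lx_l,x_{>l}).\tag{2}$$

Let $M_l(x_{<l})$ be the flattening of $Z(x_{<l})$ from factor $l$ to the remaining factors. The $l$th term of (2) has second moment
$$\mathbb E\|M_l(x'_{<l})\Pi_l\|_2^2\le\big(r\,\mathbb E\|M_l(x'_{<l})\|_4^4\big)^{1/2},$$
where the norms are Schatten norms. Given $x_{<i}$, the vector $x_i'$ is a conditional expectation of $x_i$. Applying Jensen's inequality for $i=l-1,\dots,1$, and then Wick's formula, we get
$$\mathbb E\|M_l(x'_{<l})\|_4^4\le\mathbb E\|M_l(x_{<l})\|_4^4=\sum_{S\subseteq[l-1]}\operatorname{tr}\rho_{S\cup\{l\}}(Z)^2 .$$
Since $\mathbb E\|Z(x)\|^2=\|Z\|^2$, the triangle inequality in (2) gives (1).

**Step 2:** We apply (1) to a tangent space.

By Theorem 3, it is enough to bound the dimension $\kappa$ of $\{u:\operatorname{PR}(Z(u))\le r\}$ for $r=\lfloor c_t\gamma\rfloor$. This set is a finite union of projections of varieties defined by $Z(u)=\sum_{\alpha\le r}A_\alpha\otimes B_\alpha$. At some smooth point of one of them, the projection has a differential of rank $\kappa$. Hence there is a $\kappa$-dimensional subspace $\bar Y$ on which
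$$Z(y)=\sum_\alpha\big(\dot A_\alpha(y)\otimes B_\alpha+A_\alpha\otimes\dot B_\alpha(y)\big),$$
with $\dot A_\alpha$ and $\dot B_\alpha$ linear. Thus $\operatorname{PR}(Z_Y)\le2r$. As $\|Z_Y\|^2=\kappa$, inequality (1) gives $\kappa^2\le t^42^t\cdot2r\cdot2^p\kappa$. ∎

Fix an integer $N>4K$. For $a_1,\dots,a_N\in\bar U_3\times\cdots\times\bar U_t$, let $L_i(u)$ be the matrix $Z(u,\cdot,\cdot,a_i)$. When $t=2$, there is nothing to insert. For $x=(x_i,x_i')_{i\le N}$ with $x_i\in\bar U_2$ and $x_i'\in\bar U_1$, define a Hermitian operator $H(x)$ on $\bar X$ by
$$\langle u,H(x)u\rangle=\sum_{i=1}^N\big(\|L_i(u)x_i\|^2+\|L_i(u)^\top x_i'\|^2\big).$$

**Proposition 10.** *If $Z$ is spread, then $H(x)$ has simple spectrum for some $a$ and $x$.*

**Proof.**

**Step 1:** We choose $a$ so that, for all integers $R_1,\dots,R_N$, the set
$$\mathcal Z=\{u\ne0:\operatorname{rank}L_i(u)\le R_i\text{ for all }i\}$$
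is either empty or satisfies $\sum_iR_i>4\dim\mathcal Z$.

Fix $u\ne0$ and let $\gamma=\operatorname{GR}(Z(u))$. If the set of $a_i$ with $\operatorname{rank}L_i(u)\le R_i$ is nonempty, then its codimension is at least $\gamma-R_i$, by the definition of geometric rank. Now consider all pairs $(u,a)$ for which $u$ has this value of $\gamma$ and all $N$ rank conditions hold. By Lemma 9, they form a constructible set whose dimension exceeds that of the space of all $a$ by at most $K\gamma-N\gamma+\sum_iR_i$.

Only finitely many $\gamma$ and $R_i$ matter. So, for generic $a$, the dimension $\kappa\ge1$ of any nonempty $\mathcal Z$ satisfies
$$\kappa\le K\gamma\qquad\text{and}\qquad\kappa\le\sum_iR_i-(N-K)\gamma$$
for some $\gamma$. Hence $\sum_iR_i\ge N\kappa/K>4\kappa$.

**Step 2:** We suppose that the spectrum is never simple, and we choose two eigenvectors.

Near a point where the number of distinct eigenvalues is greatest, the eigenprojectors of $H(x)$ are smooth. One of them, $P(x)$, has rank at least two. Among the pairs $(x,u)$ with $u\neq 0$ in the range of $P(x)$, choose one that maximises $\sum_i\operatorname{rank}L_i(u)$. By lower semicontinuity, these ranks have constant values $R_i$ on nearby pairs. Hence $R_i$ is the generic, and largest, rank of $L_i$ on the range of $P(x)$.

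Almost every orthonormal pair in this range consists of two vectors that attain every $R_i$. After rescaling and perturbing $u$, we may take $u,u'$ to be such a pair.

**Step 3:** We bound the rank of a quadratic term from above.

The map $\tilde x\mapsto P(\tilde x)u$ takes values in $\mathcal Z$ near $x$. Its differential therefore has real rank at most $2\kappa$, where $\kappa=\dim\mathcal Z$. The kernel of the differential contains a complex subspace of complex codimension at most $2\kappa$. For $\xi$ in this subspace and real $\epsilon$,
$$P(x+\epsilon\xi)u=u+\epsilon^2u_2+O(\epsilon^3),\qquad H(x+\epsilon\xi)=H(x)+\epsilon H_1+\epsilon^2H(\xi).$$
The coefficient of $\epsilon^2$ in the eigenvalue equation is
$$(H(x)-\lambda_0)u_2+(H(\xi)-\lambda_2)u=0,$$
where $\lambda_0$ and $\lambda_2$ are Taylor coefficients of the eigenvalue. Pairing with $u'$ gives $\langle u',H(\xi)u\rangle=0$.

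Now $\langle u',H(\xi)u\rangle=\xi^*Q\xi$, where $Q$ is block diagonal with blocks $L_i(u')^*L_i(u)$ and $\overline{L_i(u')}L_i(u)^\top$. By polarisation, the compression of $Q$ to our subspace is zero. Hence $\operatorname{rank}Q\le4\kappa$.

**Step 4:** We bound the same rank from below.

Let $\alpha_i$ be the dimension of the intersection of the column spaces of $L_i(u)$ and $L_i(u')$. Define $\beta_i$ in the same way for the row spaces. The two blocks of $Q$ with index $i$ have ranks at least $\alpha_i$ and $\beta_i$.

Take rank factorisations $L_i(u)=AB$ and $L_i(u')=A'B'$. Sylvester's inequality gives
$$R_i\ge\operatorname{rank}L_i(u+u')=\operatorname{rank}\begin{pmatrix}A&A'\end{pmatrix}\begin{pmatrix}B\\B'\end{pmatrix}\ge(2R_i-\alpha_i)+(2R_i-\beta_i)-2R_i .$$
So $\alpha_i+\beta_i\ge R_i$, and $\sum_iR_i\le\operatorname{rank}Q\le4\kappa$. This contradicts Step 1. ∎

**Corollary 11.** *Let $Z$ be a spread, $(s,\nu)$-reachable tensor of order at most $2p$ over $V_{\mathbb C}$, with $X\subseteq V_{\mathbb C}^{\otimes i}$ and $i\le p$. Suppose that each $U_l$ either lies in $V_{\mathbb C}$ or is $(s,\nu)$-reachable. Then $X$ is $(s+c,\nu+c)$-reachable, where $c$ depends only on $p$.*

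**Proof.** Enlarge each $U_l$ of the first kind to $V_{\mathbb C}$, and take $a$ and $x$ from Proposition 10. Keep their components in the other $\bar U_l$ fixed. Replace each component in $V_{\mathbb C}$ by a new complex probe, that is, by two real probes. The discriminant of $H$ is a nonzero polynomial in the new probes, so $H$ has simple spectrum almost everywhere.

Let $u_0$ be the projection onto $\bar X$ of a tensor product of $i$ further complex probes. Almost surely, $u_0$ is orthogonal to no eigenvector of $H$, and so the vectors $H^lu_0$ span $\bar X$. Both $H$ and $P_X$ are computed from $Z$ by a bounded number of operations. The products $H^lu_0$ add only one to the height. ∎

### 4.3 The Factorisation Theorem

**Theorem 12.** *There are $s$ and $\nu$, depending only on $p$, with the following property. For every input $T$, there are $v\in V^s$ and finitely many vector-valued and matrix-valued maps $u_a,M_b$ of height $\nu$ such that*
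$$T=\Psi\big(u(\hat T,v),M(\hat T,v)\big).$$
*Each component of $\Psi$ is a linear combination of permuted tensor products of its arguments.*

**Proof.** Let $3\le j\le p$. We show that a canonical reachable subspace $D\subseteq V_{\mathbb C}^{\otimes j}$ lies in a sum of permuted products $X\otimes Y$ of canonical reachable subspaces of smaller order. All reachability parameters below depend only on $p$ and on those of $D$.

**Step 1:** Let $D_0\subseteq V_{\mathbb C}^{\otimes j}$ be nonzero, canonical and reachable, and put $\rho=P_{D_0}$. Consider the nonzero canonical subspaces of the supports of the $\rho_S$, for $\emptyset\ne S\subsetneq[j]$. Let $X\subseteq\operatorname{supp}\rho_S$ be one of least dimension $r$. We show that $X$ is reachable, with parameters that depend only on $p$ and on those of $D_0$.

*Case $|S|\ge2$.* View $P_X$ as a canonical tensor $Z\in\bar X\otimes V_{\mathbb C}^{\otimes S}$. For nonempty $S'\subseteq S$, its marginal $(P_X)_{S'}$ has trace $r$ and is supported in $\operatorname{supp}\rho_{S'}$. Its norm is at most $1$ by Lemma 5. Hence $Z$ is spread, and Corollary 11 applies.

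*Case $|S|=1$, say $S=\{1\}$.* Let $\mathcal Y\subseteq\operatorname{End}X=X\otimes\bar X$ be any nonzero canonical subspace. View $P_{\mathcal Y}$ as a tensor with the three factors $X,\bar X,\bar{\mathcal Y}$. Its three marginals are scalar, because $X$ is minimal. After rescaling, it is spread when its smallest factor is placed first. Corollary 11 gives two facts:

- (a) if $\dim\mathcal Y\le r$, then $\mathcal Y$ is reachable;
- (b) if $\dim\mathcal Y>r$ and $\mathcal Y$ is reachable, then $X$ is reachable.

Let $\mathcal B$ be the algebra generated by all subspaces of type (a). It is a $*$-algebra with unit $P_X$, and it is canonical by Lemma 5. It is reachable because products of any length add one to the height. Hence $D_1=(\mathcal B\otimes I)D_0$ is canonical and reachable.

For $\tau\in D_1$ and $S'\subseteq\{2,\dots,j\}$, define
$$k_{S'}(\tau)=\operatorname{tr}_{2,\dots,j}\big[(\rho_{S'}(\tau)\otimes I)\,\tau\tau^*\big]\in\operatorname{End}X .$$
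This is a contraction of $\tau\otimes\bar\tau\otimes\tau\otimes\bar\tau$. Let $\mathcal M$ be the sum of the images of $D_1\otimes\bar D_1\otimes D_1\otimes\bar D_1$ under these contractions. It is canonical and reachable. If $\dim\mathcal M>r$, we are done by (b). So we may assume that $\mathcal M\subseteq\mathcal B$.

The space $X$ is a sum of ranges of minimal projectors of $\mathcal B$. Let $X_0$ be such a range, of dimension $r_0$. It is enough to reach $X_0$.

Rescale $(P_X\otimes I)\rho(P_X\otimes I)$ to an operator $\rho'$ of trace $r$. Its marginal on $X$ is the identity. We claim that $\|\rho'_{S'}\|\le1$ whenever $\emptyset\ne S'\subsetneq[j]$.

- If $1\notin S'$, then $\rho'_{S'}$ is supported in $\operatorname{supp}\rho_{S'}$.
- If $1\in S'$, then it has the same nonzero spectrum as a multiple of $\rho_{S'}^{1/2}(P_X\otimes I)\rho_{S'}^{1/2}$, which is canonical and is supported there.

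In both cases the claim follows from Lemma 5. Consequently $\sigma=(P_{X_0}\otimes I)\rho'(P_{X_0}\otimes I)$ has trace $r_0$, and its marginals on these sets also have norm at most $1$.

Let $\tau\in(P_{X_0}\otimes I)D_0\subseteq D_1$ be complex Gaussian with covariance $\sigma$. Then $\mathbb E\|\tau\|^4\ge r_0^2$. For nonempty $S'\subseteq\{2,\dots,j\}$, Wick's formula gives
$$\mathbb E\operatorname{tr}\rho_{S'}(\tau)^2=\operatorname{tr}\sigma_{S'}^2+\operatorname{tr}\sigma_{[j]\setminus S'}^2\le2r_0 .$$
Hence some $\tau$ satisfies $\sum_{S'\neq\emptyset}\operatorname{tr}\rho_{S'}(\tau)^2<2^j\|\tau\|^4/r_0$. We fix it and rescale so that $\|\tau\|^2=r_0$.

Each $k_{S'}(\tau)$ lies in $P_{X_0}\mathcal BP_{X_0}$, so it is scalar on $X_0$. Taking $S'=\emptyset$ shows that the marginal of $\tau$ on $X_0$ is the identity. For $S'\ne\emptyset$ and $Y\subseteq X_0$,
$$\operatorname{tr}\rho_{S'}(\tau_Y)^2\le\operatorname{tr}\big[\rho_{S'}(\tau_Y)\rho_{S'}(\tau)\big]=\operatorname{tr}\big[P_Yk_{S'}(\tau)\big]=\frac{\dim Y}{r_0}\operatorname{tr}\rho_{S'}(\tau)^2\le2^j\dim Y .$$
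So $\tau$ is spread, and $X_0$ is reachable by Corollary 11.

**Step 2:** We split $D$.

Images of $D$ under canonical operators are reachable with common parameters. Let $(s_1,\nu_1)$ be the parameters that Step 1 returns for them. Let $\mathcal X_i$ be the sum of all canonical $(s_1,\nu_1)$-reachable subspaces of $V_{\mathbb C}^{\otimes i}$. For $\emptyset\ne S\subsetneq[j]$, let $P^S$ project the factors in $S$ onto $\mathcal X_{|S|}$, and put $Q=\sum_SP^S$.

Let $D_0$ be the projection of $D$ onto $\ker Q$. The marginal of $P_{D_0}$ on each $S$ has support orthogonal to $\mathcal X_{|S|}$. By Step 1, this forces $D_0=0$.

Hence $D\subseteq\sum_SD_S$, where $D_S=P^SQ^+D$ and the pseudoinverse $Q^+$ is canonical. Let $Y_S$ be spanned by the contractions of $D_S$ with $\bar{\mathcal X}_{|S|}$ along $S$. Then $Y_S$ is canonical and reachable, and $D_S\subseteq\mathcal X_{|S|}\otimes Y_S$ up to the order of the factors.

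**Step 3:** We iterate.

The components of $T$ of each order span a canonical $(0,0)$-reachable subspace. For $j=p,\dots,3$, we apply Step 2 to the sum of all subspaces of order $j$ obtained so far. After these $p-2$ rounds, only orders at most two remain. We choose $v$ outside the exceptional null sets and take real parts. ∎

### 4.4 Implications for Equivariant Polynomials

Once the input has been factored, every equivariant polynomial breaks into strands. We use this to show that an approximate copy of the factorisation determines its value approximately. We extend all real polynomial maps to complex arguments.

**Proposition 13.** *Take $s,\nu,v$ from Theorem 12, and let $F:\mathcal T\to V^{\otimes q}$, $q\le p$, be an equivariant polynomial. There are finite families $f,b$ of maps, and a map $\Phi$, all of height $\nu+2$, such that $f(\hat T,v)=0$ and $\Phi(\hat T,v)=F(T)$. Moreover, for each input $T'$ there is a constant $C$ such that*
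$$|\Phi(\hat T',\zeta)-F(T')|\le C\,|f(\hat T',\zeta)|\,\big(1+|b(\hat T',\zeta)|\big)^{p+1}\quad\text{for all }\zeta\in V_{\mathbb C}^s.\tag{3}$$

The exponent in (3) does not depend on the degree of $F$.

**Proof.** Regard $u_a,u_a^\top,M_b,M_b^\top$ as block matrices on $\mathbb R\oplus V$, and call them letters. Every strand is a block or a trace of a word in the letters. For a word $\omega$, let $\omega^\circ$ and $\omega'$ be its values at $(\hat T,v)$ and $(\hat T',\zeta)$.

Choose words $b_i$, including the empty word, such that the $b_i^\circ$ form a basis of the span of all $\omega^\circ$. If $\omega^\circ=\sum_ic_ib_i^\circ$, put $[\omega]=\sum_ic_ib_i$. Let $f$ consist of

- the maps $b_i\gamma-[b_i\gamma]$, for all letters $\gamma$,
- the maps $\operatorname{tr}b_i-\operatorname{tr}b_i^\circ$, and
- the difference between $\Psi(u,M)$ and the input.

Expand $F\circ\Psi$ into strands. To define $\Phi$, replace each closed strand by its value at $(\hat T,v)$, and replace the word $\omega$ in each open strand by $[\omega]$. The claims about heights and about values at $(\hat T,v)$ follow.

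Put $\epsilon=|f(\hat T',\zeta)|$ and $R=1+|b(\hat T',\zeta)|$. The left side of (3) is $O(R^q)$, so we may assume that $\epsilon R\le1$. For $\omega=\gamma_1\cdots\gamma_l$,
$$\omega'-[\omega]'=\sum_{i=1}^l\big([\gamma_1\cdots\gamma_{i-1}]'\gamma_i'-[\gamma_1\cdots\gamma_i]'\big)(\gamma_{i+1}\cdots\gamma_l)'.$$
The first factor in each term is $O(\epsilon)$. By induction on $l$, the second is $O(R)$, and so $\omega'=[\omega]'+O(\epsilon R)$.

Thus each closed strand is within $O(\epsilon R)$ of its value at $(\hat T,v)$, and in particular it is bounded. Each diagram has at most $q$ open strands, each of size $O(R)$. Hence
$$F(\Psi(u',M'))=\Phi(\hat T',\zeta)+O(\epsilon R^{q+1}).$$
Finally, $\Psi(u',M')=T'+O(\epsilon)$, so the left side equals $F(T')+O(\epsilon)$. ∎

## 5. The Tensor Order of Universal Networks

We can now state our main results.

**Theorem 14.** *For every $p\ge3$ there is a constant $C_p$ such that, for all $n$, networks of order $C_pn$ are universal.*

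**Theorem 15.** *There is a constant $c>0$ such that, for all large $n$, there are two inputs in different orbits on which all scalar gated networks of order at most $cn$ agree. Each input consists of one matrix and one tensor of order three.*

**Theorem 16.** *For all large $n$, some multilinear invariant of a tuple of tensors of order three is not a network of order at most $n^2/1100$.*

Theorems 14 and 15 show that the optimal order is $\Theta(n)$, with or without gates. We prove Theorem 14 in Sections 5.1–5.3 and the other two theorems in Section 5.4.

### 5.1 Indistinguishable Inputs

Let $k$ be a multiple of four, and suppose that all scalar networks of order $k$ agree on $T$ and $T'$. Let $g$ be an $n\times n$ matrix of indeterminates. We call the entries of
$$g^{\otimes j}W-Wg^{\otimes i}\qquad\text{and}\qquad g^{\otimes i}F(T)-F(T')$$
**relations**, of formal degrees $\max(i,j)$ and $i$. Here $W:V^{\otimes i}\to V^{\otimes j}$ is linear and equivariant, and $F\in\mathcal N_k^i$. Let $J_d$ be the span of the polynomial multiples of relations that have total formal degree at most $d$.

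**Lemma 17.** *There is a linear functional $\tilde{\mathbb E}$ on polynomials in $g$ of degree at most $k/2$ with $\tilde{\mathbb E}[1]=1$ and $\tilde{\mathbb E}[J_{k/2}]=0$. If $T'=T$, then $\tilde{\mathbb E}[g^{\otimes j}]$ is the orthogonal projector onto $A^j(T)=\{F(T):F\in\mathcal N_k^j\}$, and $\tilde{\mathbb E}[\psi^2]\ge0$ for real $\psi$ of degree at most $k/4$.*

**Proof.** For $j\le k/2$, inner products of elements of $\mathcal N_k^j$ are scalar networks. So $F(T)\mapsto F(T')$ is a well-defined isometry from $A^j(T)$ onto $A^j(T')$. Extend it by zero on the orthogonal complement to a map $\Gamma_j$. Then $\Gamma_jx$ is the unique element of $A^j(T')$ such that
$$\langle\Gamma_jx,G(T')\rangle=\langle x,G(T)\rangle\quad\text{for all }G\in\mathcal N_k^j .$$
As long as all orders are at most $k/2$, both $W^\top G$ and the contraction of $G$ with $F$ are networks of order $k$. This characterisation therefore gives
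$$\Gamma_jW=W\Gamma_i,\qquad\Gamma_{i+j}(F(T)\otimes x)=F(T')\otimes\Gamma_jx.\tag{4}$$
In particular, $\Gamma_j$ commutes with permutations of the factors, so $\tilde{\mathbb E}[g^{\otimes j}]=\Gamma_j$ defines a functional. It vanishes on $J_{k/2}$ by (4), applied with $W\otimes I$ in place of $W$.

Now let $T'=T$. The operators on $\bigoplus_{i\le k/4}V^{\otimes i}$ whose blocks lie in the spaces $A^{i+j}(T)$ form a unital algebra that is closed under transposition. Its commutant is spanned by a compact group of orthogonal matrices $O$. By the double commutant theorem, the orthogonal projection onto the algebra is $B\mapsto\int OBO^\top dO$. On blocks, this projection is given by the $\Gamma_{i+j}$. Writing $\psi=\langle B,\bigoplus_ig^{\otimes i}\rangle$ with $B$ block diagonal, we obtain $\tilde{\mathbb E}[\psi^2]=\int\langle B,O\rangle^2dO\ge0$. ∎

### 5.2 Removing the Probes

We extend $\tilde{\mathbb E}$ and $J_d$ to complex coefficients. Fix $d\geq 1$ and linear polynomials $z_1,\dots,z_m$ in $g$.

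A **triple** $(y,Y,h)$ consists of a polynomial $y(\zeta)$ on $\mathbb C^m$, a polynomial $Y(g)$ of degree at most $d$, and a form $h=\sum_ih^i(\zeta,g)\,d\zeta_i$. The $h^i$ are polynomials of degree less than $d$ in $g$, and we require that
$$y(\zeta)-Y\equiv\sum_ih^i(\zeta,g)(\zeta_i-z_i)\pmod{J_d}\quad\text{for every }\zeta.\tag{5}$$
Degrees in $\zeta$ are unrestricted. We measure polynomials in $g$ by the size of their coefficients.

**Lemma 18.** *Let $(y_t,Y_t,h_t)$, $0\le t\le\ell$, be triples that begin with $(1,1,0)$ and $(\zeta_i,z_i,d\zeta_i)$ for $i\in[m]$. Put $R_t^2=\sum_{i\le t}|y_i|^2$, and let $e\ge1$ be an integer. Suppose that*

1. *$y_t$, $dy_t$ and $h_t$ are $O(R_{t-1}^e)$ for every $t>m$, and*
2. *the list contains triples $(f_a,0,h_{f_a})$ and $(\varphi,Y,h_\varphi)$ with $\varphi=O(|f|R_\ell^e)$.*

*Then $\tilde{\mathbb E}[\psi Y^{2m+1}]=0$ whenever $\deg\psi+33de^2m\le k/2$.*

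**Proof.** We use smooth forms on $\mathbb C^m$ whose coefficients are polynomials in $g$. Let $\delta$ be contraction with $\sum_i(\zeta_i-z_i)\partial/\partial\zeta_i$. Then $\nabla=\delta-\bar\partial$ is an odd derivation with $\nabla^2=0$. For a form $\omega$, put
$$I(\omega)=\int_{\mathbb C^m}\tilde{\mathbb E}[\psi\,\omega_{m,m}],$$
where the subscript denotes bidegree. Since $(\nabla\eta)_{m,m}=-d\eta_{m,m-1}$, Stokes' theorem with a cutoff gives
$$I(\nabla\eta)=0\tag{6}$$
whenever $\tilde{\mathbb E}[\psi\eta]$ and $\tilde{\mathbb E}[\psi\nabla\eta]$ are integrable.

Set $M=15e^2m$. Every product below has at most $2M+2m+1\le33e^2m$ factors, each of degree at most $d$ in $g$. So, under $\tilde{\mathbb E}[\psi\,\cdot\,]$, we may replace any factor by one that is congruent to it modulo $J_d$. All estimates are made after these replacements.

**Step 1:** We define a weight for each $t\ge m$.

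Put $\theta_t=R_t^{-2}\sum_{i\le t}\bar y_ih_i$ and $G_t=1-\nabla\theta_t$. Then $\nabla G_t=0$, and (5) gives
$$G_t\equiv R_t^{-2}\sum_{i\le t}\bar y_iY_i+\bar\partial\theta_t .$$
The first term is $O(R_t^{-1})$, while $\theta_t=O(R_t^e)$ and $\bar\partial\theta_t=O(R_t^{2e})$. A nonzero product has at most $m$ factors $\bar\partial\theta_t$. Hence
$$G_t^j=O(R_t^{2em})\ \text{ for all }j\le M,\qquad G_t^M=O(R_t^{-12e^2m}).\tag{7}$$
Any form of size $O(R_t^{-3m})$ is integrable, because $R_t^2\ge1+|\zeta|^2$.

**Step 2:** We show that $I(Y^{2m+1}G_t^M)=c\,\tilde{\mathbb E}[\psi Y^{2m+1}]$ for all $t\ge m$, with $c\ne0$.

For $t=m$, we have $\theta_m=\partial\log(1+|\zeta|^2)$. The top component of $G_m^M$ is a nonzero constant times
$$\frac{(1+\sum_i\bar\zeta_iz_i)^{M-m}}{(1+|\zeta|^2)^{M+1}}$$
times the volume form. By invariance under $\zeta\mapsto\lambda\zeta$ with $|\lambda|=1$, only the term that is constant in $z$ survives integration.

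For $t>m$, let $(a,b)$ be either ordering of $(t-1,t)$. Then
$$G_a^M-G_a^MG_b^M=\nabla\Big(G_a^M\theta_b\sum_{j<M}G_b^j\Big).$$
The first hypothesis gives $R_b=O(R_a^e)$. By (7), the left side and the form in parentheses are both $O(R_a^{-9e^2m})$. We multiply by $Y^{2m+1}$ and apply (6) in both orderings. This shows that the integrals for $t-1$ and $t$ agree.

**Step 3:** We show that the integral for $t=\ell$ vanishes.

Write $R=R_\ell$. For $0<\epsilon\le1$, put
$$\theta=-h_\varphi+\frac{\varphi\sum_a\bar f_ah_{f_a}}{|f|^2+\epsilon},\qquad B=Y-\nabla\theta\equiv\frac{\epsilon\varphi}{|f|^2+\epsilon}+\bar\partial\theta .$$
By the second hypothesis, the two terms on the right are $O(\epsilon^{1/2}R^e)$ and $O(\epsilon^{-1/2}R^{3e})$, uniformly in $\epsilon$. At most $m$ factors of $B^{2m+1}$ can contribute the second term. Hence $B^{2m+1}=O(\epsilon^{1/2}R^{9em})$.

We also have
$$Y^{2m+1}-B^{2m+1}=\nabla\Big(\theta\sum_{j=0}^{2m}Y^jB^{2m-j}\Big),$$
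and for fixed $\epsilon$ the form in parentheses is $O(R^{9em})$. By (6) and (7),
$$I(Y^{2m+1}G_\ell^M)=I(B^{2m+1}G_\ell^M)=O(\epsilon^{1/2}).$$
Letting $\epsilon\to0$ completes the proof. ∎

### 5.3 The Upper Bound

**Proof of Theorem 14.** With $s$ and $\nu$ from Theorem 12, set
$$m=sn,\qquad d=2w(\nu+3),\qquad e=2\nu+p+5,\qquad k=80de^2m .$$
Then $k=C_pn$, where $C_p$ depends only on $p$.

**Step 1:** Suppose that all scalar networks of order $k$ agree on $T$ and $T'$. We turn maps of bounded height into triples.

Take $v$ from Theorem 12, and let $z=(gv_1,\dots,gv_s)$ and $\pi(g)=\bigoplus_{i\le w}g^{\otimes i}$. For a map $a$ of height $\mu$, put
$$y_a(\zeta)=a(\hat T',\zeta),\qquad Y_a=\pi(g)\,a(\hat T,v)\,\pi(g)^\top .$$
The matrix $Y_a$ has degree at most $2w$, whatever the degree of $a$. The relations give $Y_{\Lambda a}\equiv\Lambda Y_a$ modulo $J_{2w}$, and $Y_{ab}\equiv Y_aY_b$ modulo $J_{4w}$.

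We claim that (5) holds entrywise modulo $J_{2w(\mu+1)}$, for some $h_a$ of degree at most $2w\mu$ in $g$. For $\mu=0$, the relations let us take $h_a=dy_a$. Linear images cause no difficulty. For a product $a=a_1\cdots a_l$, telescoping gives
$$y_a-Y_a\equiv\sum_{i=1}^lY_{a_1\cdots a_{i-1}}\,(y_{a_i}-Y_{a_i})\,y_{a_{i+1}\cdots a_l}\pmod{J_{4w}}.$$
So we may take
$$h_a=\sum_{i=1}^lY_{a_1\cdots a_{i-1}}\,h_{a_i}\,y_{a_{i+1}\cdots a_l}.\tag{8}$$
This raises the degree by $2w$, regardless of $l$, and proves the claim.

**Step 2:** Let $F:\mathcal T\to V^{\otimes q}$ be an equivariant polynomial, let $S\in V^{\otimes q}$, and put $Y=\langle S,g^{\otimes q}F(T)-F(T')\rangle$. We show that
$$\tilde{\mathbb E}[Y^j]=0\qquad\text{for }2m+1\le j\le4m.\tag{9}$$

Take $f,b,\Phi$ from Proposition 13. After the initial triples of Lemma 18, we list the entries of every map that occurs in their construction, by increasing height. At each height we first list the products and all of their contiguous subproducts, by increasing length, and then the required sums of linear images. We finish with $\varphi=\langle S,\Phi(\hat T',\zeta)-F(T')\rangle$, whose polynomial in $g$ is $Y$.

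Let $R$ be the norm of the entries listed before a map $a$ of height $\mu$. Then $y_a=O(R^2)$. By induction, Leibniz's rule and (8) show that $dy_a$ and $h_a$ are $O(R^{2\mu})$. This is the first hypothesis of Lemma 18. The second follows from $f(\hat T,v)=0$ and (3). Since $2mp+33de^2m\le k/2$, the lemma gives (9).

**Step 3:** We draw two consequences.

First, take $q=0$ and $S=1$. Then (9) says that $F(T)=F(T')$. Invariant polynomials separate the orbits of a compact group, so $T$ and $T'$ lie in the same orbit. Hence the algebra $\mathcal N_k^0$ separates orbits.

Second, take $T'=T$ and $S=F(T)$. Choose $j$ in (9) to be a power of two. The Cauchy–Schwarz inequality for $\tilde{\mathbb E}$ gives, successively, $\tilde{\mathbb E}[Y^{j/2}]=\dots=\tilde{\mathbb E}[Y]=0$. By Lemma 17, the projection of $F(T)$ onto $A^q(T)$ has the same norm as $F(T)$. Hence, for each $T$, some $G_T\in\mathcal N_k^q$ satisfies $G_T(T)=F(T)$.

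**Step 4:** We combine these networks.

By polynomial approximation and averaging over $O(n)$, it is enough to approximate an equivariant polynomial $F$ on an invariant compact set $\Omega$. The invariant open sets $\{|G_T-F|<\epsilon\}$ cover $\Omega$. Choose a finite subcover and a subordinate invariant partition of unity $\chi_i$. Then $\sum_i\chi_iG_{T_i}$ is within $\epsilon$ of $F$ on $\Omega$.

By Step 3 and the Stone–Weierstrass theorem on $\Omega/O(n)$, each $\chi_i$ is a uniform limit of elements of $\mathcal N_k^0$. Multiplication by a scalar channel does not raise the order. ∎

The same order suffices for every group that is defined by tensors of bounded order. This includes the unitary and compact symplectic groups in their real representations, and the automorphism groups of graphs.

**Corollary 19.** *Let $G\subseteq O(n)$ be the stabiliser of a tuple $T_0$ of tensors of order at most $p$. Then networks of order $C_pn$ with $G$-equivariant weight matrices are universal for $G$-equivariant maps.*

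**Proof.** Given a continuous $G$-equivariant map $f$, define $\tilde f(gT_0,T)=g f(g^{-1}T)$ on the closed set $O(n)T_0\times\mathcal T$. Extend $\tilde f$ by Tietze's theorem and average over $O(n)$. Apply Theorem 14, and fix the first input at $T_0$. Its components are $G$-equivariant linear images of the constant $1$. ∎

### 5.4 The Lower Bounds

**Proof of Theorem 15.** There is an $\alpha>0$ such that, for all large even $N$, some simple cubic graph on $N$ vertices has the following property (Bollobás, 1988). Every vertex set $X$ with $|X|\le N/2$ has an edge boundary $\partial X$ of size at least $\alpha|X|$. Take the largest even $N\le2n/3$, and label the edges by distinct elements of $[n]$.

For a vertex $x$ with edges $a<b<c$, put $t_x=e_a\otimes e_b\otimes e_c$. Fix a vertex $x_0$ and define
$$T^\pm=\Big(\operatorname{diag}(1,\dots,n),\ \pm t_{x_0}+\sum_{x\ne x_0}t_x\Big).$$
An orthogonal matrix that fixes the first component is diagonal with entries $\pm1$. It preserves the product of the coefficients of the $t_x$, because each edge occurs twice. So $T^+$ and $T^-$ lie in different orbits.

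Let $k<\alpha N/4$. For an index tuple $I$, let $\operatorname{odd}(I)$ be the set of indices that occur an odd number of times. We claim that the values $Z^\pm$ of every channel have the following property. For each $I$, either $Z_I^+=Z_I^-=0$, or
$$\operatorname{odd}(I)=\partial X\ \text{ with }|X|<N/4,\qquad Z_I^-=(-1)^{[x_0\in X]}Z_I^+ .$$
The set $X$ is unique because the graph is connected.

The inputs and constants have this property. Linear combinations preserve it, and so do Brauer diagrams, since they preserve $\operatorname{odd}(I)$. In a tensor product, the relevant set is $X\triangle X'$. It has fewer than $N/2$ vertices and at most $k$ boundary edges, so it has fewer than $N/4$ vertices. For scalar channels, the property says that the two values agree, and gates preserve this. The claim follows by induction, and it gives the theorem. ∎

**Proof of Theorem 16.** Take $N=2\lfloor n^2/60\rfloor$ tensors of order three, and put $L=3N/2$. For large $n$, an order $k\le n^2/1100$ satisfies $k\le L/50$. By Theorem 2, the multilinear invariants are spanned by the $B=(2L-1)!!$ perfect matchings of the $2L$ indices.

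**Step 1:** We bound the dimension of this space from below.

The Gram matrix $G$ of the matchings has entries $n^{c(\mu,\mu')}$, where $c(\mu,\mu')$ counts the loops formed by $\mu$ and $\mu'$. Adding the pairs of $\mu'$ one at a time shows that $\sum_{\mu'}x^{c(\mu,\mu')}=\prod_{i=0}^{L-1}(x+2i)$. Hence
$$\operatorname{rank}G\ge\frac{(\operatorname{tr}G)^2}{\operatorname{tr}G^2}=B\prod_{i=0}^{L-1}\Big(1+\frac{2i}{n^2}\Big)^{-1}\ge B\exp(-L^2/n^2)\ge B\,2^{-0.11N}.\tag{10}$$

**Step 2:** We count the matchings that networks produce.

A network of order $k$ is a linear combination of formulas built from binary tensor products and Brauer diagrams, in which every subformula has order at most $k$. The multilinear part consists of the formulas that use each input once. Such a formula has a subformula with $t$ inputs, for some $N/3\le t\le2N/3$. Its value is therefore a multiple of a matching in which at most $k$ pairs join these $t$ tensors to the others.

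Fix a set of $t$ tensors. By symmetry, the fraction of matchings with this property equals the fraction of $3t$-sets of indices that cut at most $k$ pairs of a fixed matching. This is at most $2^L\sum_{j\le k}\binom Lj\big/\binom{3N}{3t}$.

We sum over all sets of tensors and use $\binom{3N}{3t}\ge\binom Nt^3$. Writing $h$ for binary entropy, the number of matchings produced is at most
$$B\,(N+1)^3\,2^{\left(\frac32+\frac32h(1/50)-2h(1/3)\right)N}\le B\,(N+1)^3\,2^{-0.12N}.$$
For large $n$, this is smaller than the dimension in (10). ∎

## 6. Conclusion

We have shown that, for every fixed input order of at least three, $O(n)$-equivariant tensor power networks become universal at hidden order $\Theta(n)$. Exact representation of all invariant polynomials requires at least quadratic order. The difference arises because a polynomial identity must hold for all inputs at once, whereas an approximation may factor each input in its own way.

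Our proof does not bound the depth or the number of channels, and we have not optimised the dependence on the input order. It also does not cover $SO(n)$, whose defining tensor has order $n$, or the noncompact symplectic group.
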